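# Discriminative Keyword Spotting with Guarantees on the Full AUC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online keyword spotter of Keshet, Grangier and Bengio comes with a bound on its cumulative area under the ROC curve (AUC). That bound covers one positive and one negative utterance per keyword. This paper removes the restriction. Each of $K$ keywords comes with $T$ utterances in arbitrary order, at least $n$ of each class. Every utterance is scored once, and the AUC is computed over all pairs of issued scores. We give a polynomial-time algorithm whose expected area above the curve, averaged over keywords, is at most $(\frac12+\epsilon)L(u)+O_\epsilon(\|u\|^2\ln(KT)/(Kn))$ for every weight vector $u$, where $L$ is the pairwise hinge loss. The bound depends neither on the dimension nor on the number of time spans. For scores of bounded resolution the coefficient $\frac12$ is optimal. For a single keyword, the lower-order terms are also optimal up to constants once $\|u\|^2$ exceeds a multiple of $\ln T$.

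*Key words:* keyword spotting, area under the ROC curve, online learning, large margin methods, defensive forecasting

## 1 Introduction

A keyword spotter assigns a confidence to each utterance, and it is judged by the ROC curve of these confidences. Keshet et al. (2009) proposed a large margin algorithm for this criterion. Their main theorem concerns $m$ keywords, each with one positive and one negative utterance. It states that for every weight vector $u$,

$$1-\hat A\ \le\ 2C\,L(u)+\frac{\|u\|^2}{m},\tag{1}$$

where $\hat A$ is the cumulative AUC, $L$ is the average hinge loss, and $C\ge1$ is a parameter of the algorithm.

With one pair per keyword, the AUC is a classification accuracy. With many utterances per keyword it is not, since each score is compared with scores issued much earlier and much later. The learner must then improve its model while keeping its new scores comparable with the old ones. Freezing the model for the duration of a keyword avoids this difficulty, but the complexity term then decreases only with the number of keywords.

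We show that a bound of the form (1) holds for the full AUC. For $K$ keywords with at least $n$ utterances of each class, the complexity term is $\|u\|^2/m$ with $m=Kn$, up to a logarithmic factor. The coefficient of the hinge loss drops from $2$ to any constant above $\frac12$ (Theorem 1). In the original case of one pair per keyword, the same algorithm attains half of (1). For a single keyword we also give a deterministic, parameter-free rule whose bound has no logarithm (Theorem 2). Theorem 3 gives the corresponding lower bound.

Section 2 defines the problem and Section 3 explains the main idea. The algorithm is given in Section 4 and its cost is discussed in Section 5. Section 6 concludes. The theorems are stated and proved in Appendix A.

**Related Work.** The bound (1) comes from the passive-aggressive analysis of Crammer et al. (2006). For separate classification rounds, the Perceptron has coefficient $1$ with an added square-root term (see Gentile, 2003), and randomized decoding removes that term (van der Hoeven, 2020; Sakaue et al., 2024). Our result for one pair per keyword is an elementary instance of the latter idea. Our contribution is the general case.

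Online AUC maximization (Zhao et al., 2011; Wang et al., 2013; Kar et al., 2013) does use all pairs. The closest result is the Perceptron-type bound of Wang et al. In that literature, however, past examples are scored again by the current model, so the guarantees do not concern the ROC curve of the issued scores. Reductions from the AUC to univariate losses (Kotłowski et al., 2011; Agarwal, 2013) measure regret against the Bayes ranker and lose a square root. Byrne (2016) observed that sequentially issued scores of unlimited precision can manipulate the AUC. We return to this in Section 2.

Our inner loop is a form of defensive forecasting (Vovk et al., 2005; see also Perdomo and Recht, 2025), with the variance correction of Vovk (2007). The principle that calibrated forecasts compete with convex benchmarks comes from omniprediction (Gopalan et al., 2022; Okoroafor et al., 2025), where losses are sums over single examples. We also borrow the exponential weights of RankBoost (Freund et al., 2003) and the use of the Laplace kernel for calibration (Błasiok et al., 2023). The outer loop is an implicit update (Kulis and Bartlett, 2010), and the nesting of two online learners is familiar from meta-learning (Denevi et al., 2019).

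## 2 Problem Setting

Keywords $k=1,\dots,K$ are presented one after another. The *session* of a keyword consists of $T$ utterances. For utterance $t$, let $\Phi_t\subset\mathbb R^d$ be the convex hull of the feature vectors of its finitely many candidate time spans, and put

$$f_w(t)=\max_{\phi\in\Phi_t}w\cdot\phi .$$

We assume $\|\phi\|\le\frac12$. Feature differences then have norm at most $1$, which is the property used to prove (1).

The learner sees utterance $t$, issues a score, and receives the label $y_t\in\{-1,+1\}$. If $y_t=+1$, it also receives the feature vector $\phi_t\in\Phi_t$ of the true span. The stream is arbitrary but fixed in advance, and expectations are over the learner's randomness. Session $k$ has $n_k^+$ positive and $n_k^-$ negative utterances. Both numbers are at least $n\ge1$, and we write $m=Kn$.

A *pair* $(s,t)$ consists of a positive utterance $s$ and a negative utterance $t$ from the same session, in either temporal order. It is *misordered* if $s$ received the lower score. A tie counts as one half, which amounts to breaking ties at random. If session $k$ has $I_k$ misordered pairs, then

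$$A_k=1-\frac{I_k}{n_k^+n_k^-},\qquad \hat A=\frac1K\sum_{k=1}^KA_k .$$

The hinge loss of a pair is $\ell_{st}(u)=[1-u\cdot\phi_s+f_u(t)]_+$. We denote its average over the pairs of session $k$ by $L_k(u)$, and set $L(u)=\frac1K\sum_kL_k(u)$. The setting of (1) is $T=2$.

Running the earlier algorithm on matched pairs does not control $\hat A$. Take one keyword and one span per utterance. Let the first half of the matched pairs have positive and negative features $(e_1/2,\,0)$, and the second half $(e_2/2,\,-e_1/2)$. The algorithm reaches $w=2e_1$ within four updates and never changes again. Late positives tie with early negatives, so the AUC tends to $7/8$, although $L(2e_1+2e_2)=0$.

The resolution of the scores matters. Scores of unlimited precision can encode past labels: the rule $-\sum_{s<t}y_s2^{-s}$ always has AUC $1$ (cf. Byrne, 2016). Our main algorithm uses a fixed set of polynomially many values. The proof of Theorem 3 shows that $Q$ values gain only $O(\sqrt{\ln Q/n})$ over chance on randomly ordered labels. In short sessions, where this gain would matter, our algorithm's scores do not depend on the session's labels.

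## 3 A Large Margin Approach for All Pairs

Suppose that each utterance of a session has been given a number $\sigma_t$, which we call its *forecast*. It plays the role of half the log-odds of a positive label. Define

$$c_t=y_te^{-y_t\sigma_t},\qquad \alpha_{st}=\min\{1,e^{-2(\sigma_s-\sigma_t)}\}=|c_s||c_t|\,e^{-|\sigma_s-\sigma_t|}\tag{2}$$

for every pair $(s,t)$. The weight $\alpha_{st}$ equals $1$ whenever the forecasts misorder the pair. Since $0\le\alpha_{st}\le1$, any choice of $\phi_t\in\Phi_t$ for the negative utterances gives

$$\sum_{\text{pairs}}\alpha_{st}\ \le\ \sum_{\text{pairs}}\ell_{st}(u)+\sum_{\text{pairs}}\alpha_{st}\,u\cdot(\phi_s-\phi_t).\tag{3}$$

The last sum involves all pairs, but the factorization in (2) lets us control it one utterance at a time. The nonnegative functions $\kappa_\sigma(\xi)=\sqrt2\,e^{\xi-\sigma}\mathbb 1_{\{\xi\le\sigma\}}$ satisfy

$$\int\kappa_\sigma(\xi)\kappa_{\sigma'}(\xi)\,d\xi=e^{-|\sigma-\sigma'|}.\tag{4}$$

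As the appendix shows, it then suffices to keep the function $\sum_tc_t\kappa_{\sigma_t}(\xi)\,(\phi_t,\frac12)$ small in $L^2$. This is achieved by letting $\sigma_t$ solve

$$\sinh\sigma=\max_{\phi\in\Phi_t}\ \sum_{s<t}c_s\,e^{-|\sigma-\sigma_s|}\left(\phi_s\cdot\phi+\tfrac14\right),\tag{5}$$

and letting $\phi_t$ be a maximizer when $y_t=-1$.

The rule (5) handles one keyword. To share information among keywords, a session must start from a vector $w$ and pay only for $\|u-w\|^2$. It must pay nothing for the size of $w$ beyond a logarithm, and it must have no fixed start-up cost. The next section adds these two properties.

## 4 An Iterative Algorithm

The algorithm has parameters $\epsilon\in(0,\frac12]$, $\eta\in(0,T]$ and $\Lambda\ge r$, where

$$R=\lceil KT/\epsilon\rceil,\qquad r=2\ln(6R).$$

We write $\mathrm{rd}(x)=\lfloor x+U'\rfloor$ for random rounding, with an independent uniform $U'\in[0,1)$ at each use. A session starts from a weight vector $w$ and has two phases.

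**First phase.** Draw one uniform $U\in[0,1)$ for the session. The *level* of utterance $t$ is

$$b_t=\left\lfloor \frac{f_w(t)}{1-\epsilon}+U\right\rfloor .$$

The levels are issued as scores for as long as they have misordered fewer than $\Lambda T$ pairs. The utterances scored in this way are called *early*, and the rest are called *late*. A session with $T<4\Lambda$ has no late utterances.

**Transition.** If utterances remain, we run isotonic regression of the early labels on the early levels (Barlow et al., 1972). This partitions the early utterances into *blocks* of consecutive levels with two properties:

- The fraction $p$ of positives increases strictly from block to block.
- Within a block, the utterances at or above any given level have a fraction of positives at most $p$.

Each early utterance receives the forecast $\sigma_s=\frac12\ln\frac p{1-p}\in[-\infty,\infty]$ of its block. Its issued score does not change.

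**Second phase.** For a late utterance $t$, a candidate forecast $\sigma$ and a vector $\phi\in\Phi_t$, let $\psi\in[0,1]^{6R}$ list the numbers

$$\min\{1,[x-j]_+\},\qquad x\in\{\sigma/\epsilon,\ w\cdot\phi,\ b_t\},\quad j=-R,\dots,R-1 .$$

The extended feature vector is $\Psi_t(\sigma,\phi)=(\phi,\frac12,\psi)$. We use the norm

$$\|(\phi,z,\psi)\|_\circ^2=\|\phi\|^2+z^2+\frac{\|\psi\|_r^2}{6r},$$

and denote the gradient of $\frac12\|\cdot\|_\circ^2$ by $J$. The algorithm maintains a vector-valued function $M(\xi)$, initially zero, and solves

$$\sinh\sigma_t=\max_{\phi\in\Phi_t}g_t(\sigma_t,\phi),\qquad g_t(\sigma,\phi)=\int\kappa_\sigma(\xi)\,J(M(\xi))\cdot\Psi_t(\sigma,\phi)\,d\xi .\tag{6}$$

Without the coordinates $\psi$, this is Eq. (5).

Let $\tilde\sigma_t=\epsilon\,\mathrm{rd}(\sigma_t/\epsilon)$. Let $l_t$ be the largest level of an early utterance whose forecast is at most $\tilde\sigma_t$. If there is none, let $l_t$ be the smallest early level minus one. The issued score is

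$$l_t+\frac1{1+e^{-\tilde\sigma_t}} .\tag{7}$$

Thus late utterances are ordered by their rounded forecasts, and each is inserted between the appropriate early blocks. Figure 1 summarizes the procedure.

> **Input:** parameters $\epsilon,\eta,\Lambda$
>
> **Initialize:** $w_1=0$
>
> **For** $k=1,\dots,K$, with $w=w_k$:
>
> 1. Draw $U$. Issue levels while fewer than $\Lambda T$ pairs are misordered.
> 2. If utterances remain, compute the blocks and set $M=0$.
> 3. For each remaining utterance $t$:
>    - Solve Eq. (6), issue the score (7), and receive $y_t$.
>    - Let $\phi_t$ be the true feature vector if $y_t=+1$, and a maximizer in (6) otherwise.
>    - Set $\Psi_t=\Psi_t(\sigma_t,\phi_t)$ and add $c_t\kappa_{\sigma_t}\Psi_t$ to $M$.
> 4. Set $w_{k+1}=\arg\min_z\ L_k(z)+\|z-w_k\|^2/(2\eta)$.

*Fig. 1. The two-phase algorithm.*

## 5 Efficiency and Complexity

We assume that a linear function can be maximized over time spans in polynomial time, as the dynamic program of Keshet et al. (2009) does.

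Between consecutive past forecasts, $M(\xi)$ is $e^\xi$ times a constant vector. Since $J$ is positively homogeneous, the integral in (6) is an explicit sum of at most $T$ terms. As a function of $\phi$, it is affine on each of the $2R$ slabs $j\le w\cdot\phi\le j+1$. Linear optimization over $\Phi_t$ intersected with a slab reduces in polynomial time to linear optimization over $\Phi_t$ (Grötschel et al., 1988). Equation (6) is then solved by bisection. Step 4 is a strongly convex problem whose subgradients are supplied by the dynamic program.

Every step can therefore be carried out to accuracy $\zeta$ in time polynomial in the input size, $1/\epsilon$ and $\ln(1/\zeta)$. The rule (5) needs only one call to the dynamic program per bisection step. The theorems are stated for exact solutions.

## 6 Summary

The cumulative AUC guarantee for discriminative keyword spotting extends from one pair per keyword to all pairs of issued scores. The complexity term decreases with the total amount of data, and the hinge loss enters with a coefficient arbitrarily close to the optimal value $\frac12$.

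Several questions remain. For many keywords our upper and lower bounds differ by a logarithmic factor, and the lower bound requires $\|u\|^2$ of order at least $K\ln Q$. The constants are large, and we do not claim that the factor $\epsilon^{-5}$ in Theorem 1(a) is tight. Interleaved keywords are not covered, and we report no experiments.

## A Theoretical Analysis

The first theorem compares the issued scores with any fixed weight vector chosen in hindsight. Part (a) has the form of (1) for every session length. Part (b) has a better dependence on $\epsilon$, at the price of a fixed cost per keyword. Part (c), with $\epsilon=\frac12$, is half of the best case $C=1$ of (1).

**Theorem 1** *Let $c_0=4\cdot10^6$. For every stream and every $u\in\mathbb R^d$, the algorithm of Figure 1 satisfies the following.*

*(a) With $\Lambda=144r/\epsilon^2$ and $\eta=\epsilon^5n/(2c_0r)$,*

$$1-\mathbb E\hat A\ \le\ \frac{e^{8\epsilon}}2\left(L(u)+\frac{c_0\,r\,\|u\|^2}{\epsilon^5\,m}\right).$$

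*(b) With $\Lambda=r$ and $\eta=\epsilon n/(2c_0r)$,*

$$1-\mathbb E\hat A\ \le\ \frac{e^{5\epsilon}}2\left(L(u)+\frac{c_0\,r\,(\|u\|^2+K)}{\epsilon\,m}\right).$$

*(c) If $T=2$ and $\eta=2\epsilon$,*

$$1-\mathbb E\hat A\ \le\ \frac1{2(1-\epsilon)}\left(L(u)+\frac{\|u\|^2}{4\epsilon\,m}\right).$$

*All issued scores lie in a fixed set of at most $(6R)^2$ values.*

**Proof** Each $L_k$ is $1$-Lipschitz, so $\|w_{k+1}-w_k\|\le\eta$ and $\|w_k\|\le KT$. Hence $w\cdot\phi$ and $b_t$ always lie in $[-R,R]$. The vectors $w_k$ do not depend on the learner's randomness.

In Steps 1–6 we fix a session and the value of $U$. All forecasts are then determined, because the roundings do not affect $M$. Let $I$ be the number of misordered pairs, averaged over the roundings. Fix also $v\in\mathbb R^d$ and write $\mathcal L=\sum_{\text{pairs}}\ell_{st}(w+v)$. Unless stated otherwise, we assume that the second phase is entered.

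*Step 1: the potential.* We use the standard inequality

$$\|x+x'\|_r^2\le\|x\|_r^2+\nabla(\|x\|_r^2)\cdot x'+(r-1)\|x'\|_r^2\qquad(r\ge2),$$

see Kakade et al. (2012). Since $\|\psi\|_r^2\le(6R)^{2/r}=e$, every extended feature vector $\Psi$ satisfies $\|\Psi\|_\circ\le1$ and

$$\|x+c\Psi\|_\circ^2\le\|x\|_\circ^2+2c\,J(x)\cdot\Psi+c^2\qquad\text{for all }x\text{ and }c.\tag{A.1}$$

Let $V=\int\|M(\xi)\|_\circ^2\,d\xi$. As $|J(x)\cdot\Psi|\le\|x\|_\circ\|\Psi\|_\circ$, the Cauchy–Schwarz inequality gives $|g_t|\le\sqrt V$. The right-hand side of (6) is thus a bounded continuous function of $\sigma_t$, so a solution exists.

For either label, $c_tg_t(\sigma_t,\phi_t)\le c_t\sinh\sigma_t$. If $y_t=+1$, this holds because $c_t>0$. If $y_t=-1$, it holds with equality. Moreover $2c_t\sinh\sigma_t=1-c_t^2$. Applying (A.1) with $c=c_t\kappa_{\sigma_t}(\xi)$ and integrating, we see that each update raises $V$ by at most $1$. Therefore

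$$V\le T,\qquad|\sinh\sigma_t|\le\sqrt T\quad\text{for late }t.\tag{A.2}$$

In particular $\sigma_t/\epsilon\in[-R,R]$. The scores thus take at most $(2R+3)^2\le(6R)^2$ fixed values.

*Step 2: antisymmetric sums.* A block with $p=1$ lies above all other utterances, and a block with $p=0$ lies below them. Such blocks take part in no misordered pair, so we omit them from all sums involving $\alpha_{st}$ or $c_t$. In any other block, $c_s=(\mathbb 1_{\{y_s=1\}}-p)/\sqrt{p(1-p)}$. The properties of isotonic regression give

$$\sum_{s\in\text{block}}c_s=0,\qquad\sum_{s\in\text{block}}c_sF(b_s)\le0\quad\text{for nondecreasing }F.\tag{A.3}$$

Put $Z=\sum_{\text{pairs}}\alpha_{st}$ and $X=\sqrt{T(Z+T)}$. Define the $L^2$ functions $S=\sum_t|c_t|\kappa_{\sigma_t}$ and $D=\sum_tc_t\kappa_{\sigma_t}$. By (2) and (4), $\|S\|^2-\|D\|^2=4Z$. The early terms of $D$ cancel by (A.3), so $D/2$ is the middle coordinate of the final $M$. Hence $\|D\|^2\le4T$ and

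$$\|S\|\le2\sqrt{Z+T}.\tag{A.4}$$

For an antisymmetric matrix $G$ indexed by utterances, let $\alpha[G]=\sum_{\text{pairs}}\alpha_{st}G_{st}$. Then

$$\alpha[G]=\frac12\sum_t|c_t|\sum_sc_s\,e^{-|\sigma_s-\sigma_t|}\,G_{st},\tag{A.5}$$

where $s$ and $t$ now range over both classes. Indeed, the terms with equal labels cancel, and each pair contributes twice. Split (A.5) as $\mathrm{Early}(G)+\mathrm{Late}(G)$ according to whether $s$ is early or late.

Say that $G$ has *cost* $\Gamma$ if for every $t$ there is a linear functional $\pi_t$ with $|\pi_t(x)|\le\Gamma\|x\|_\circ$ and $G_{st}=\pi_t(\Psi_s)$ for all late $s$. In that case (A.2) and (A.4) give

$$|\mathrm{Late}(G)|=\frac12\left|\sum_t|c_t|\int\kappa_{\sigma_t}\,\pi_t(M)\right|\le\frac\Gamma2\int S\,\|M\|_\circ\le\Gamma X .\tag{A.6}$$

*Step 3: three matrices.* Let $F$ be nondecreasing on the integers, with $|F|\le h$. For $x\in[-R,R]$,

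$$\mathbb EF(\mathrm{rd}(x))=F(-R)+\sum_{j=-R}^{R-1}\big(F(j+1)-F(j)\big)\min\{1,[x-j]_+\}.$$

When $x$ is $\sigma_s/\epsilon$, $w\cdot\phi_s$ or $b_s$, this is a linear functional of $\Psi_s$. Its norm is at most $2h+2h\sqrt{6r}\le6h\sqrt r$, since $r>6$. We apply this to three antisymmetric matrices.

First, $\beta_{st}=\mathrm{sign}(b_s-b_t)$ has cost $6\sqrt r$.

Second, let $\chi_{st}$ be the expected sign of the score of $s$ minus the score of $t$. For late $s$ it equals $\mathbb EF(\mathrm{rd}(\sigma_s/\epsilon))$. If $t$ is late, $F(j)=\mathbb E\,\mathrm{sign}(j-\mathrm{rd}(\sigma_t/\epsilon))$, which also gives the correct value $0$ for $s=t$. If $t$ is early, $F(j)$ is $1$ for $\epsilon j\ge\sigma_t$ and $-1$ otherwise. So $\chi$ has cost $6\sqrt r$.

Third, pick any $\phi_t\in\Phi_t$ for the early negatives. Let $h=\|v\|+3$, and let $\mathrm{clip}$ denote projection onto $[-h,h]$. Define

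$$\mu_{st}=\mathbb E\,\mathrm{clip}\big(\mathrm{rd}(w\cdot\phi_s)-\mathrm{rd}(w\cdot\phi_t)\big)+v\cdot(\phi_s-\phi_t).$$

The second term has cost $\sqrt2\|v\|$. Hence $\mu$ has cost $7h\sqrt r$, and $|\mu_{st}|\le2h$.

We claim that $\ell_{st}(w+v)\ge1-\mu_{st}$ for every pair. Put $x=w\cdot(\phi_s-\phi_t)$. If $x\le\|v\|+1$, the rounded difference never exceeds $h$, so the expectation is at least $x$ and the claim follows. If $x>\|v\|+1$, monotonicity in $w\cdot\phi_s$ shows that the expectation is at least $\|v\|+1$, so $\mu_{st}\ge1$. Multiplying the claim by $\alpha_{st}\in[0,1]$ and summing gives

$$Z\le\mathcal L+\alpha[\mu].\tag{A.7}$$

*Step 4: from weights to misordered pairs.* A pair contributes $\frac12(1-\chi_{st})$ to $I$. This vanishes unless $\sigma_s\le\sigma_t+2\epsilon$, in which case $\alpha_{st}\ge e^{-4\epsilon}$. Therefore

$$I\le\tfrac12e^{4\epsilon}\,(Z-\alpha[\chi]).\tag{A.8}$$

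Suppose that $Z\le Y+\Gamma X$ for some $Y,\Gamma\ge0$. Then $X^2\le T(Y+T)+\Gamma TX$, so $X\le\sqrt{TY}+(\Gamma+1)T$ and

$$Y+\Gamma X\le Y+\Gamma\sqrt{TY}+\Gamma(\Gamma+1)T.\tag{A.9}$$

Suppose in addition that $Z-\alpha[\chi]\le Y+\Gamma X$ and $\Gamma\ge1$. Using $\Gamma\sqrt{TY}\le\epsilon Y+\Gamma^2T/(4\epsilon)$ and $\epsilon\le\frac12$, we obtain

$$I\le\tfrac12e^{5\epsilon}\left(Y+2\Gamma^2T/\epsilon\right).\tag{A.10}$$

*Step 5: comparison with $w+v$.* Let $I_0$, $Z_0$ and $S_0$ be the analogues of $I$, $Z$ and $S$ for the early utterances alone. One utterance adds at most $T$ misordered pairs, so $I_0\le2\Lambda T$.

Apply (A.5) to the early utterances with $G=\beta$. By (A.3) the result is nonpositive, so $Z_0\le\sum\alpha_{st}(1-\beta_{st})\le2I_0$, where the sum is over early pairs. Hence $\|S_0\|^2=4Z_0\le16\Lambda T$. For any $G$ it follows that

$$|\mathrm{Early}(G)|\le\tfrac12\max|G_{st}|\;\|S_0\|\,\|S\|\le4\sqrt\Lambda\,X\max|G_{st}|.$$

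Together with (A.6), $\Lambda\ge r$ and $h\ge3$, this yields

$$|\alpha[\mu]|+|\alpha[\chi]|\le(15h+10)\sqrt\Lambda\,X\le19h\sqrt\Lambda\,X.$$

By (A.7) we may use (A.10) with $Y=\mathcal L$ and $\Gamma=19h\sqrt\Lambda$:

$$I\le\tfrac12e^{5\epsilon}\left(\mathcal L+722\,\Lambda T(\|v\|+3)^2/\epsilon\right).\tag{A.11}$$

This also holds if the second phase is never entered, because then $I\le2\Lambda T$.

*Step 6: comparison with the levels.* The additive term in (A.11) does not vanish at $v=0$, so small $v$ needs a separate argument. Let $I_b$ be the number of pairs that the levels $b_t$ misorder in the whole session. Then $Z-\alpha[\beta]\le2I_b$.

The factor $e^{-|\sigma_s-\sigma_t|}$ is constant as $s$ ranges over a block, so (A.3) gives $\mathrm{Early}(\beta)\le0$. We also have $\mathrm{Early}(\beta-\chi)\le0$. Indeed, $\beta_{st}=\chi_{st}$ when both utterances are early, and for late $t$ the entry $\chi_{st}$ is constant on each block. By (A.6),

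$$Z\le2I_b+6\sqrt r\,X,\qquad Z-\alpha[\chi]\le2I_b+\alpha[\beta-\chi]\le2I_b+12\sqrt r\,X .$$

Now (A.10) gives $I\le e^{5\epsilon}(I_b+144rT/\epsilon)$. Entering the second phase implies $I_b\ge\Lambda T$. So for $\Lambda=144r/\epsilon^2$,

$$I\le e^{6\epsilon}I_b.\tag{A.12}$$

If the second phase is not entered, then $I=I_b$ and (A.12) holds as well.

*Step 7: averaging over $U$.* For a pair, let $x=f_w(s)-f_w(t)$. The expectation of $\beta_{st}$ over $U$ is the projection of $x/(1-\epsilon)$ onto $[-1,1]$. The pair therefore contributes at most $[1-\epsilon-x]_+/(2(1-\epsilon))$ to $\mathbb EI_b$. Since $x\ge(w+v)\cdot\phi_s-f_{w+v}(t)-\|v\|$,

$$\frac{\mathbb EI_b}{n_k^+n_k^-}\le\frac{L_k(w+v)+[\,\|v\|-\epsilon\,]_+}{2(1-\epsilon)} .\tag{A.13}$$

*Step 8: summing over keywords.* In session $k$ take $v=w_{k+1}-w_k$, and let $P_k=L_k(w_{k+1})+\|v\|^2/(2\eta)$. Strong convexity of the update gives

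$$P_k+\frac{\|u-w_{k+1}\|^2}{2\eta}\le L_k(u)+\frac{\|u-w_k\|^2}{2\eta}.$$

Summing over $k$,

$$\frac1K\sum_kP_k\le L(u)+\frac{\|u\|^2}{2\eta K}.\tag{A.14}$$

It remains to bound $1-\mathbb EA_k$ in terms of $P_k$. We use $T/(n_k^+n_k^-)\le2/n$.

For (a), suppose first that $\|v\|\le\epsilon$. Then (A.12), (A.13) and $1/(1-\epsilon)\le e^{2\epsilon}$ give $1-\mathbb EA_k\le\frac12e^{8\epsilon}P_k$. If $\|v\|>\epsilon$, then $\|v\|+3\le4\|v\|/\epsilon$. The same bound now follows from (A.11), because $722\cdot144\cdot16\cdot2\le c_0$.

For (b), (A.11) and $(\|v\|+3)^2\le10(\|v\|^2+1)$ give $1-\mathbb EA_k\le\frac12e^{5\epsilon}\big(P_k+c_0r/(\epsilon n)\big)$.

For (c), there is no second phase. Then (A.13) and $[\,\|v\|-\epsilon\,]_+\le\|v\|^2/(4\epsilon)$ give $1-\mathbb EA_k\le P_k/(2(1-\epsilon))$.

In each case (A.14) completes the proof. $\square$

Theorem 1 also covers unseen keywords. If the sessions are i.i.d., then $w_k$ is independent of session $k$. A fresh session started from a uniformly chosen $w_k$ thus has expected AUC $\mathbb E\hat A$, and the bounds apply with $L(u)$ replaced by its expectation.

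For a single keyword there is no vector to inherit, and the logarithm no longer multiplies $\|u\|^2$.

**Theorem 2** *Let $K=1$ and $\nu=1/n_1^++1/n_1^-$. For $u\in\mathbb R^d$, write*

$$H(\Gamma)=L(u)+\Gamma\sqrt{\nu L(u)}+\Gamma(\Gamma+1)\nu .$$

*(a) Under the deterministic rule (5), $|\sigma_t|\le\operatorname{arsinh}\sqrt T$. For every $u$ and every $\gamma\ge0$, the fraction of pairs with $\sigma_s\le\sigma_t+\gamma$ is at most $e^{2\gamma}H(\sqrt2\|u\|)$.*

*(b) Suppose that the second phase is run from the first utterance with $w=0$, and that $\tilde\sigma_t$ is issued. Then for every $u$,*

$$1-\mathbb E\hat A\le\tfrac12e^{4\epsilon}H\big(\sqrt2\|u\|+6\sqrt r\big).$$

**Proof** There are no early utterances. Steps 1 and 2 remain valid, also when the coordinates $\psi$ are dropped. The matrix $u\cdot(\phi_s-\phi_t)$ has cost $\sqrt2\|u\|$, so (3) and (A.6) give $Z\le\sum_{\text{pairs}}\ell_{st}(u)+\sqrt2\|u\|X$.

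In (a), each counted pair has $\alpha_{st}\ge e^{-2\gamma}$, and we apply (A.9). In (b), $|\alpha[\chi]|\le6\sqrt rX$, and we apply (A.8) and (A.9). Dividing by $n_1^+n_1^-=T/\nu$ gives both claims. $\square$

The last theorem limits all learners of bounded resolution, whatever their running time. Suppose that $Q$ is polynomial in $KT$. Then, in the stated range, the lower bound matches Theorem 2(b) with $\epsilon=1/T$ up to constant factors in the excess over $\lambda/2$. It matches Theorem 1(b), with $\epsilon$ tuned to $B$ and $\lambda$, up to a factor $O(\ln(KT))$ in that excess.

**Theorem 3** *Consider a randomized learner whose scores lie in a fixed set of $Q\ge2$ values. Let $T\ge2n$, $\lambda\in[0,\frac34]$ and $32(1+\sqrt{\ln Q})\sqrt K\le B\le\sqrt m$. There is a stream with $n$ positives per session, and a vector $u$ with $\|u\|\le B$ and $L(u)=\lambda$, such that*

$$1-\mathbb E\hat A\ \ge\ \frac\lambda2+\frac1{128}\left(B\sqrt{\frac\lambda m}+\frac{B^2}m\right).$$

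**Proof** Put $B_0=B/\sqrt K$. Let $j$ be the least positive integer with $j-B_0\sqrt j/4\ge n\lambda$. Then $\max\{n\lambda,B_0^2/16\}\le j\le n$. Set $\gamma=1-n\lambda/j$. By the choice of $j$,

$$B_0\sqrt j/4\le\gamma j\le1+B_0\sqrt j/4 .$$

The sessions are drawn independently in orthogonal subspaces, with one span per utterance. A session begins with $n-j$ positives of feature $e_0/2$. These are followed by $N=j+T-n$ utterances with features $e_1/2,\dots,e_N/2$, of which a uniformly random set of $j$ is positive. Let $z_s\in\{0,1\}$ indicate this set.

The component of $u$ for the session is $2e_0+2\gamma\sum_sz_se_s$. Its squared norm is at most $4+4(1+B_0/4)^2\le B_0^2$, and its loss is $(1-\gamma)j/n=\lambda$.

Let $q_1,\dots,q_N$ be the scores of the last $N$ utterances, and let $p=j/N$. These utterances contain $\frac12(j(T-n)-W)$ misordered pairs, where by antisymmetry

$$W=\sum_{s,t}(z_s-p)\,\mathrm{sign}(q_s-q_t)\le N\max_\theta\sum_s(z_s-p)\,\mathrm{sign}(q_s-\theta).$$

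Here $\theta$ ranges over the $Q$ score values.

Let $p_s$ be the conditional mean of $z_s$ given the past. It equals the fraction of positives among the last $N-s+1$ utterances, so it has mean $p$ and variance at most $p/(N-s+1)$. Hence $\sum_s\mathbb E|p_s-p|\le2\sqrt j$.

Put $W_\theta=\sum_s(z_s-p_s)\,\mathrm{sign}(q_s-\theta)$. For $0<a\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$, applied conditionally at each step, shows that $\mathbb E\exp(aW_\theta-a^2\sum_sp_s)\le1$. Summing over $\theta$ and applying Jensen's inequality gives $\mathbb E\max_\theta W_\theta\le(\ln Q)/a+aj$. Since $\ln Q\le j$, we may take $a=\sqrt{(\ln Q)/j}$. Therefore

$$\mathbb EW\le2N\sqrt j\,(1+\sqrt{\ln Q}).$$

As $N\le2(T-n)$ and $j\ge n\lambda+B_0\sqrt j/4$,

$$1-\mathbb EA_k\ \ge\ \frac j{2n}-\frac{2\sqrt j\,(1+\sqrt{\ln Q})}n\ \ge\ \frac\lambda2+\frac{B_0\sqrt j}{16n}.$$

Finally, $\sqrt j\ge\frac12(\sqrt{n\lambda}+B_0/4)$ and $B_0^2/n=B^2/m$. The claimed bound thus holds on average over the random stream, and hence for some fixed stream. $\square$
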